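\documentclass[onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{An elementary proof of universal classical-quantum channel resolvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the universal resolvability theorem of Matsuura, Hayashi, and Hsieh for classical-quantum (c-q) channels with a finite input alphabet. For every such channel, the theorem bounds the resolvability error of a constant-composition codebook in terms of the spectral expansion of its Schreier graph. The original proof uses induced representations and complex interpolation. Ours uses neither: we write the error as the mean of one bounded observable, bound its second moment with a Gram matrix, and apply H\"older's inequality. We recover the same finite-length bound, with the same constant, for every expander codebook and every separable output space.

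We also give a short construction of universal private channel codes for a finite-dimensional receiver. It attains the rate and the secrecy exponent of the original construction and at least twice its stated exponent for the decoding error.
\end{abstract}
\maketitle

\section{Introduction}
A code is universal if it is chosen without a description of the channel over which it will be used. For classical-quantum (c-q) channels, universal codes for message transmission were found in Ref.~\cite{Hayashi2009}. Private transmission~\cite{Devetak2005,Cai2004} requires a second ingredient, channel resolvability: the average of the channel outputs over a small codebook must be close to a prescribed state. The soft-covering lemma~\cite{Ahlswede2002,ChengGao} provides this for a random codebook, and the universal private coding of Ref.~\cite{Datta2010} is built on it. However, the lemma does not say that one realization of the codebook is good for all channels.

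Matsuura, Hayashi, and Hsieh~\cite{MHH} proved that such codebooks exist, and gave a criterion for them. Their main result (Theorem~2 of Ref.~\cite{MHH}) concerns codebooks obtained by applying a multiset of permutations to a fixed string of length $n$. If the nontrivial eigenvalues of the associated Schreier graph are at most $e^{-nR/2}$ in modulus, then the resolvability error decays exponentially for every channel with mutual information below $R$, with the exponent obtained for random codebooks in Ref.~\cite{ChengGao}. Their proof estimates the norm of a superoperator. The $2$-to-$2$ norm is bounded by decomposing a space of operators into irreducible representations and locating each of them in an induced representation by Frobenius reciprocity. Complex interpolation of Schatten norms then gives the $\alpha$-to-$\alpha$ norm. We know of no other proof of this theorem. Among later constructions, the deterministic codebooks of Ref.~\cite{Takahashi2026} are computed from the channel, and the universal wiretap code of Ref.~\cite{Watanabe2026} uses shared randomness.

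In this paper, we prove the theorem without either tool. We take the optimal test between the actual output and the target, and move the permutations from the state onto the test. This gives one observable $Z$, with $\|Z\|\leq1$, whose mean on the output of a single codeword is half the error. Its second moment in any permutation-invariant state is small, because a certain Gram matrix commutes with the transition matrix of the graph. H\"older's inequality then bounds the mean. No interpolation is needed, since the higher moments of a bounded observable are controlled by the second one. Apart from H\"older's and Jensen's inequalities, we import two standard facts: the Golden-Thompson inequality, only to show that expanders exist, and the continuity of the R\'enyi divergence at order one, only to identify the threshold rate.

Several ideas here have precedents. The closest is in Cheng, Gao, Li, and Qiu~\cite[Lemma~3]{CGLQ}, who also treat a trace-distance error as the mean of a bounded observable with a controlled second moment; they use it for strong converse exponents of randomized protocols. For privacy amplification and decoupling, Regula and Tomamichel~\cite{Regula2026} replaced the interpolation argument of Ref.~\cite{Dupuis2023} with a theory of measured smooth entropies. Transferring a spectral gap from a graph to a unitary representation underlies both Ref.~\cite{MHH} and Harrow's quantum expanders~\cite{Harrow2008}. Our contribution is to obtain the second-moment bound for a fixed expander codebook directly, and to derive the full theorem from it.

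Section~\ref{sec:notations} fixes the notation, and Sec.~\ref{sec:resolvability} contains the whole proof of the resolvability theorem. Section~\ref{sec:private} is an application. There we reprove the private coding theorem (Theorem~3 of Ref.~\cite{MHH}), again for a finite-dimensional receiver, with a better exponent for the decoding error.

\section{Notations and preliminaries}\label{sec:notations}
The input alphabet ${\cal X}$ is finite, Hilbert spaces are separable, and logarithms are natural. We write ${\cal D}({\cal H})$ for the set of states on ${\cal H}$, $\|\cdot\|_p$ for the Schatten $p$-norm, and $\|\cdot\|$ for the norm of a vector or the operator norm. Sums over multisets count multiplicities.

\subsection{Types and permutations}
Let $P$ be a type of length $n$, that is, a distribution on ${\cal X}$ for which every $nP(a)$ is an integer. Let ${\cal T}_P\subseteq{\cal X}^n$ be the set of strings in which each letter $a$ occurs $nP(a)$ times. The symmetric group $S_n$ acts transitively on ${\cal T}_P$. We fix $\bm{x}_P\in{\cal T}_P$ and denote its stabilizer by $S_P$.

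For a c-q channel $W:{\cal X}\to{\cal D}({\cal H}_B)$, put
\begin{equation}
W^{\otimes n}(\bm{x})\coloneqq W(x_1)\otimes\cdots\otimes W(x_n),\qquad
\overline{W}^n_P\coloneqq\frac{1}{|{\cal T}_P|}\sum_{\bm{x}\in{\cal T}_P}W^{\otimes n}(\bm{x}).
\end{equation}
For $g\in S_n$, let $V_g$ be the unitary that permutes the factors of ${\cal H}_B^{\otimes n}$, and let ${\cal V}_g(A)\coloneqq V_gAV_g^\dagger$, so that ${\cal V}_g(W^{\otimes n}(\bm{x}))=W^{\otimes n}(g\bm{x})$. An operator $A$ is $S_P$-invariant if ${\cal V}_h(A)=A$ for all $h\in S_P$. The state $W^{\otimes n}(\bm{x}_P)$ is an example.

\subsection{Entropic quantities}
Let $\alpha\in(1,2]$ and $q\coloneqq\alpha/(\alpha-1)\geq2$. The sandwiched R\'enyi divergence~\cite{MullerLennert2013,Wilde2014} of two states is
\begin{equation}
\widetilde{D}_\alpha(\rho\|\sigma)\coloneqq q\log\|A\|_\alpha,\qquad\text{where}\quad\rho=\sigma^{\frac{1}{2q}}A\,\sigma^{\frac{1}{2q}}\label{eq:sandwiched}
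\end{equation}
and $A$ is a bounded operator on the support of $\sigma$. It is $+\infty$ if there is no such $A$, and it is additive under tensor products. With $W_P\coloneqq\sum_aP(a)W(a)$ and the relative entropy $D$, the sandwiched Augustin information and the mutual information are
\begin{equation}
\breve{I}_\alpha(P,W)\coloneqq\inf_{\sigma_B\in{\cal D}({\cal H}_B)}\sum_aP(a)\widetilde{D}_\alpha(W(a)\|\sigma_B),\qquad
I(P,W)\coloneqq\sum_aP(a)D(W(a)\|W_P),\label{eq:augustin}
\end{equation}
where $a$ runs over the support of $P$. We set $\breve{I}_1\coloneqq I$. If $\rho\leq C\sigma$ for some constant $C$, then $\widetilde{D}_\alpha(\rho\|\sigma)\to D(\rho\|\sigma)$ as $\alpha\downarrow1$; see Refs.~\cite{MullerLennert2013,Wilde2014}, and Refs.~\cite{Berta2018,Jencova2018} for infinite dimensions. Since $P(a)W(a)\leq W_P$, the choice $\sigma_B=W_P$ gives
\begin{equation}
\limsup_{\alpha\downarrow1}\breve{I}_\alpha(P,W)\leq I(P,W).\label{eq:order_one}
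\end{equation}

\subsection{Schreier graphs}
A nonempty finite multiset ${\cal S}$ of elements of $S_n$ defines the codebook $\{s\bm{x}_P\}_{s\in{\cal S}}$ of size $|{\cal S}|$. It also defines the Schreier graph with vertex set ${\cal T}_P\cong S_n/S_P$ and edges $(\bm{x},s\bm{x})$ for $s\in{\cal S}$. We call ${\cal S}$ symmetric if ${\cal S}={\cal S}^{-1}$ as multisets. Let $U_ge_{\bm{x}}\coloneqq e_{g\bm{x}}$ on the standard basis of $\mathbb{C}^{{\cal T}_P}$. By transitivity, $\overline{U}\coloneqq\frac{1}{n!}\sum_{g\in S_n}U_g$ is the orthogonal projection onto the constant vectors.

\begin{definition}[Expansion parameter]\label{def:lambda}
For a type $P$ and a multiset ${\cal S}$ as above, let
\begin{equation}
\lambda_P({\cal S})\coloneqq\|L\|,\qquad L\coloneqq\frac{1}{|{\cal S}|}\sum_{s\in{\cal S}}U_s-\overline{U}.
\end{equation}
\end{definition}
For symmetric ${\cal S}$, this is the largest modulus of a nontrivial eigenvalue of the transition matrix of the graph. A $(P,R,\delta)$-radical spectral expander in the sense of Ref.~\cite{MHH} is thus the codebook of a symmetric ${\cal S}$ with $|{\cal S}|=e^{nR+\delta}$ and $\lambda_P({\cal S})\leq e^{-nR/2}$.

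\section{Universal classical-quantum resolvability coding}\label{sec:resolvability}
The resolvability error of the codebook defined by ${\cal S}$ is
\begin{equation}
\Delta_P({\cal S},W)\coloneqq\biggl\|\frac{1}{|{\cal S}|}\sum_{s\in{\cal S}}W^{\otimes n}(s\bm{x}_P)-\overline{W}^n_P\biggr\|_1 .
\end{equation}
The goal of this section is the following statement.

\begin{theorem}[Universal resolvability]\label{theo:resolvability}
Let ${\cal X}$ be a finite alphabet.
\begin{enumerate}
\item[(i)] For every type $P$ of length $n$, every nonempty finite multiset ${\cal S}$ in $S_n$, every c-q channel $W$ with a separable output space, and every $\alpha\in[1,2]$,
\begin{equation}
\Delta_P({\cal S},W)\leq2^{\frac{2}{\alpha}-1}\Bigl(\lambda_P({\cal S})^2\,e^{n\breve{I}_\alpha(P,W)}\Bigr)^{\frac{\alpha-1}{\alpha}},\label{eq:finite}
\end{equation}
where the right-hand side is $2$ for $\alpha=1$.
\item[(ii)] Let $R\geq0$, let $P$ be any distribution on ${\cal X}$, and let $P_n\to P$ be types of length $n$ whose supports lie in that of $P$. There are symmetric multisets ${\cal S}^{(n)}$, depending only on $n$, $P_n$, and $R$, such that $|{\cal S}^{(n)}|=e^{nR+O(\log n)}$ and $\lambda_{P_n}({\cal S}^{(n)})\leq e^{-nR/2}$.
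\item[(iii)] In the setting of (ii), every sequence of multisets with $\lambda_{P_n}({\cal S}^{(n)})\leq e^{-nR/2}$ satisfies, for every $W$ as in (i),
\begin{equation}
\liminf_{n\to\infty}-\frac1n\log\Delta_{P_n}({\cal S}^{(n)},W)\geq\sup_{\alpha\in[1,2]}\frac{\alpha-1}{\alpha}\bigl(R-\breve{I}_\alpha(P,W)\bigr).\label{eq:exponent}
\end{equation}
The right-hand side is positive whenever $R>I(P,W)$.
\end{enumerate}
\end{theorem}

Taking $P_n=P$ along the lengths for which $P$ is a type gives Theorem~2 of Ref.~\cite{MHH}, with the limit there read as a lower limit, together with the existence of its codebooks. Equation~\eqref{eq:finite} also gives the finite-length bound in the proof of that theorem, with the same constant.

We first prepare two lemmas for part (i). Fix $P$ and ${\cal S}$, and write $\lambda\coloneqq\lambda_P({\cal S})$. Let $c(g)$ be the probability of drawing $g$ uniformly from ${\cal S}$, minus $1/n!$. Then $\sum_g|c(g)|\leq2$ and $L=\sum_gc(g)U_g$. With the same coefficients, define
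\begin{equation}
\Theta\coloneqq\sum_{g\in S_n}c(g){\cal V}_g,\qquad\text{so that}\qquad\Delta_P({\cal S},W)=\bigl\|\Theta\bigl(W^{\otimes n}(\bm{x}_P)\bigr)\bigr\|_1.
\end{equation}
The first lemma is the estimate for which Ref.~\cite{MHH} uses representation theory.

\begin{lemma}\label{lem:gram}
Every $S_P$-invariant Hilbert-Schmidt operator $A$ satisfies $\|\Theta(A)\|_2\leq\lambda\|A\|_2$.
\end{lemma}
\begin{proof}
By invariance, $A_{g\bm{x}_P}\coloneqq{\cal V}_g(A)$ defines one operator $A_{\bm{x}}$ for each $\bm{x}\in{\cal T}_P$. The Gram matrix $G_{\bm{x},\bm{y}}\coloneqq\tr[A_{\bm{x}}^\dagger A_{\bm{y}}]$ is positive semidefinite and satisfies $G_{g\bm{x},g\bm{y}}=G_{\bm{x},\bm{y}}$. Hence $G$ and $G^{1/2}$ commute with every $U_g$, and so with $L$. Since $\|\sum_{\bm{x}}\zeta_{\bm{x}}A_{\bm{x}}\|_2=\|G^{1/2}\zeta\|$ for all $\zeta\in\mathbb{C}^{{\cal T}_P}$, we have
\[
\|\Theta(A)\|_2=\|G^{1/2}Le_{\bm{x}_P}\|=\|LG^{1/2}e_{\bm{x}_P}\|\leq\lambda\|G^{1/2}e_{\bm{x}_P}\|=\lambda\|A\|_2.\qedhere
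\]
\end{proof}

The second lemma is a standard change of measure. It follows at once from H\"older's inequality and the Lieb-Thirring inequality~\cite{Lieb1976}. To show that no interpolation is hidden in it, we prove it directly, by the triangularization argument familiar from Weyl's eigenvalue inequality~\cite{Simon2005}.

\begin{lemma}\label{lem:holder}
Let $\alpha\in(1,2]$, and let $\rho$ and $\sigma$ be states with $\widetilde{D}_\alpha(\rho\|\sigma)<\infty$. Every self-adjoint $Z$ with $\|Z\|\leq1$ satisfies
\begin{equation}
\tr[\rho Z]\leq\Bigl(e^{\widetilde{D}_\alpha(\rho\|\sigma)}\,\tr[\sigma Z^2]\Bigr)^{\frac{\alpha-1}{\alpha}}.
\end{equation}
\end{lemma}
\begin{proof}
Put $B\coloneqq\sigma^{1/(2q)}$ and write $\rho=BAB$ as in Eq.~\eqref{eq:sandwiched}. H\"older's inequality gives $\tr[\rho Z]\leq\|A\|_\alpha\|BZB\|_q$, so it suffices to show $\|BZB\|_q^q\leq\tr[Z\sigma Z]$.

Let $\xi_1,\xi_2,\ldots$ be the nonzero eigenvalues of the compact self-adjoint operator $BZB$, with orthonormal eigenvectors $u_i$. The vectors $Bu_i$ are linearly independent, because $BZ$ maps them to $\xi_iu_i$, and they satisfy $B^2Z(Bu_i)=\xi_iBu_i$. The Gram-Schmidt process therefore turns them into orthonormal vectors $v_i$ with $B^2Zv_i\in\xi_iv_i+\mathrm{span}\{v_1,\ldots,v_{i-1}\}$. Thus
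\begin{equation}
|\xi_i|^q\leq\|B^2Zv_i\|^q=\langle Zv_i,\sigma^{2/q}Zv_i\rangle^{q/2}\leq\langle Zv_i,\sigma Zv_i\rangle .
\end{equation}
The last step is Jensen's inequality for the convex function $t^{q/2}$, which vanishes at zero, and the spectral measure of $\sigma^{2/q}$ in the vector $Zv_i$, which has mass at most one. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:resolvability}(i)]
The case $\alpha=1$ is trivial, so let $\alpha>1$. Take any $\sigma_B$ for which the sum defining $\breve{I}_\alpha$ in Eq.~\eqref{eq:augustin} is finite, and put $\rho\coloneqq W^{\otimes n}(\bm{x}_P)$ and $\sigma\coloneqq\sigma_B^{\otimes n}$.

\noindent{\bf Step 1:} We express the error as a mean. Let $Y$ be the sign of the self-adjoint operator $\Theta(\rho)$, so that $\|Y\|\leq1$ and $\tr[Y\Theta(\rho)]=\Delta_P({\cal S},W)$. Define
\begin{equation}
Z\coloneqq\frac{1}{2|S_P|}\sum_{h\in S_P}\sum_{g\in S_n}c(g)\,V_{gh}^\dagger YV_{gh}.
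\end{equation}
This operator is self-adjoint and $S_P$-invariant, and $\|Z\|\leq\frac12\sum_g|c(g)|\leq1$. For every $S_P$-invariant trace-class operator $A$, we have ${\cal V}_{gh}(A)={\cal V}_g(A)$, and hence
\begin{equation}
\tr[ZA]=\tfrac12\tr[Y\Theta(A)].\label{eq:duality}
\end{equation}
The choice $A=\rho$ gives $\Delta_P({\cal S},W)=2\,\tr[\rho Z]$.

\noindent{\bf Step 2:} We bound the second moment by choosing $A=Z\sigma$ in the same identity. Since $\sigma$ commutes with every $V_g$, we have $\Theta(Z\sigma)=\Theta(Z\sigma^{1/2})\sigma^{1/2}$. The Cauchy-Schwarz inequality, the bound $\|\sigma^{1/2}Y\|_2\leq1$, and Lemma~\ref{lem:gram} give
\begin{equation}
\|Z\sigma^{1/2}\|_2^2=\tfrac12\tr\bigl[\sigma^{1/2}Y\,\Theta(Z\sigma^{1/2})\bigr]\leq\tfrac{\lambda}{2}\|Z\sigma^{1/2}\|_2 .
\end{equation}
Therefore $\tr[\sigma Z^2]=\|Z\sigma^{1/2}\|_2^2\leq\lambda^2/4$.

\noindent{\bf Step 3:} Lemma~\ref{lem:holder} and the additivity of $\widetilde{D}_\alpha$ now yield
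\begin{equation}
\Delta_P({\cal S},W)\leq2\biggl(\frac{\lambda^2}{4}\exp\Bigl[n\sum_aP(a)\widetilde{D}_\alpha(W(a)\|\sigma_B)\Bigr]\biggr)^{\frac{\alpha-1}{\alpha}}.
\end{equation}
The infimum over $\sigma_B$ is Eq.~\eqref{eq:finite}.
\end{proof}

For part (ii), we need the Alon-Roichman theorem~\cite{Alon1994} for Schreier graphs, which Ref.~\cite{MHH} quotes from Ref.~\cite{Sabatini2022}. For completeness, we include the known proof by the method of Ahlswede and Winter~\cite{Ahlswede2002,Landau2004}.

\begin{lemma}\label{lem:random}
Let $\epsilon>0$, and let ${\cal S}$ consist of $m$ independent uniform elements $s_1,\ldots,s_m$ of $S_n$. Then $\Pr[\lambda_P({\cal S})\geq\epsilon]\leq2|{\cal T}_P|\,e^{-m\epsilon^2/2}$.
\end{lemma}
\begin{proof}
Since $U_s-\overline{U}=U_s(I-\overline{U})$, the independent Hermitian matrices
\begin{equation}
X_i\coloneqq\begin{pmatrix}0&U_{s_i}-\overline{U}\\U_{s_i}^\dagger-\overline{U}&0\end{pmatrix}
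\end{equation}
have norm at most one. They have mean zero, and the largest eigenvalue of $\sum_iX_i$ is $m\lambda_P({\cal S})$. From $e^{\epsilon t}\leq\cosh\epsilon+t\sinh\epsilon$ on $[-1,1]$, we get $\mathbb{E}\,e^{\epsilon X_i}\leq e^{\epsilon^2/2}I$. The Golden-Thompson inequality states that $\tr\,e^{A+B}\leq\tr[e^Ae^B]$ for Hermitian matrices~\cite{Bhatia1997}. Using it to remove one $X_i$ at a time, we obtain $\mathbb{E}\,\tr\,e^{\epsilon\sum_iX_i}\leq2|{\cal T}_P|e^{m\epsilon^2/2}$. This trace is at least $e^{m\epsilon^2}$ when $\lambda_P({\cal S})\geq\epsilon$, so Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:resolvability}(ii) and (iii)]
By Lemma~\ref{lem:random}, some multiset ${\cal S}$ of size $\lceil2e^{nR}\log(4|{\cal T}_{P_n}|)\rceil=e^{nR+O(\log n)}$ has $\lambda_{P_n}({\cal S})\leq e^{-nR/2}$. Adjoining the inverse of each element makes it symmetric, doubles its size, and replaces $L$ with $(L+L^\dagger)/2$, whose norm is no larger. This proves (ii).

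Fixing $\sigma_B$ in Eq.~\eqref{eq:augustin} before letting $n\to\infty$ shows that $\limsup_n\breve{I}_\alpha(P_n,W)\leq\breve{I}_\alpha(P,W)$ for $\alpha\in(1,2]$. Hence Eq.~\eqref{eq:finite} implies Eq.~\eqref{eq:exponent}. The positivity for $R>I(P,W)$ follows from Eq.~\eqref{eq:order_one}.
\end{proof}

\begin{remark}
Part (i) does not require ${\cal S}$ to be symmetric. It therefore applies to codebooks with independent codewords, which shortens the argument of the next section.
\end{remark}

\section{Universal private channel coding}\label{sec:private}
Let $W_{BE}:{\cal X}\to{\cal D}({\cal H}_B\otimes{\cal H}_E)$ have marginals $W_B$ for the receiver and $W_E$ for the eavesdropper, with $d\coloneqq\dim{\cal H}_B<\infty$. We consider codes that consist of $J$ multisets ${\cal S}_1,\ldots,{\cal S}_J$ of $K$ permutations each, and a POVM $\{Y_j\}_{j=1}^J$ on ${\cal H}_B^{\otimes n}$. To send the message $j$, the sender transmits $s\bm{x}_P$ for a uniformly random $s\in{\cal S}_j$. The secrecy of this message is measured by $\Delta_P({\cal S}_j,W_E)$, and the decoding error is
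\begin{equation}
P_{\rm err}\coloneqq\frac{1}{JK}\sum_{j=1}^J\sum_{s\in{\cal S}_j}\tr\bigl[W_B^{\otimes n}(s\bm{x}_P)(I-Y_j)\bigr].
\end{equation}
For $\beta\in(0,1]$, we use the Petz R\'enyi mutual information in Sibson's form,
\begin{equation}
I_{1-\beta}(P,W_B)\coloneqq-\frac1\beta\log\Bigl\|\sum_aP(a)W_B(a)^{1-\beta}\Bigr\|_{\frac{1}{1-\beta}},\label{eq:sibson}
\end{equation}
where the zeroth power is the support projection. It tends to $I(P,W_B)$ as $\beta\downarrow0$~\cite{Hayashi2009}.

\begin{theorem}[Universal private coding]\label{theo:private}
Let $P$ be a type of length $n$, let $d$ be a positive integer, and let $0\leq R_E<R_B$. Put $K\coloneqq\lceil2e^{nR_E}\log(8|{\cal T}_P|e^{nR_B})\rceil$, and let $J$ be any positive integer with $JK\leq e^{nR_B}$. There is one code such that, for every $W_{BE}$ with $\dim{\cal H}_B=d$, every message $j$, and all $\beta\in(0,1]$ and $\alpha\in[1,2]$,
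\begin{align}
P_{\rm err}&\leq2(n+1)^{2|{\cal X}|d^2}\exp\bigl[-n\beta\bigl(I_{1-\beta}(P,W_B)-R_B\bigr)\bigr],\label{eq:correctness}\\
\Delta_P({\cal S}_j,W_E)&\leq2^{\frac2\alpha-1}\exp\Bigl[-n\frac{\alpha-1}{\alpha}\bigl(R_E-\breve{I}_\alpha(P,W_E)\bigr)\Bigr].\label{eq:secrecy}
\end{align}
\end{theorem}

Let $n$ grow along the lengths for which $P$ is a type. Then $\log K=nR_E+O(\log n)$, and $J=\lfloor e^{nR_B}/K\rfloor$ gives the transmission rate $R_B-R_E$. Both errors vanish exponentially for every channel with $R_B<I(P,W_B)$ and $R_E>I(P,W_E)$. Theorem~3 of Ref.~\cite{MHH} has the coefficient $\beta/(2(1+\beta))$ where Eq.~\eqref{eq:correctness} has $\beta$.

The decoder uses the operator division of Beigi and Tomamichel~\cite{Beigi2023}. For matrices $A\geq0$ and $B>0$, it is
\begin{equation}
\frac AB\coloneqq\int_0^\infty(B+t)^{-1}A(B+t)^{-1}\,dt=\frac{d}{du}\log(B+uA)\Big|_{u=0}.
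\end{equation}
It is linear and positive in $A$, is covariant under unitaries, and equals $AB^{-1}$ when $A$ and $B$ commute. By the operator concavity of the logarithm, the derivative of $\log(B+uA)$ at $u=1$ is at most that at $u=0$, that is,
\begin{equation}
\frac{A}{A+B}\leq\frac AB.\label{eq:division}
\end{equation}
Step~1 below is the purification form~\cite{Christandl2009} of Hayashi's universal state~\cite{Hayashi2009}. Step~2 adapts the decoder analysis in Sec.~III of Ref.~\cite{MHH} to a random codebook. Step~3 uses the operator Markov inequality~\cite{Ahlswede2002} in place of the packing and expurgation arguments of Ref.~\cite{MHH}.

\begin{proof}[Proof of Theorem~\ref{theo:private}]
{\bf Step 1:} We dominate $\rho\coloneqq W_B^{\otimes n}(\bm{x}_P)$ by an operator that does not depend on the channel. Let $B'$ be a copy of $B$, and define
\begin{equation}
\Pi\coloneqq\frac{1}{|S_P|}\sum_{h\in S_P}V_h\otimes V_h,\qquad\omega\coloneqq\tr_{B'^n}\Pi,\qquad\overline{\omega}\coloneqq\frac{1}{n!}\sum_{g\in S_n}{\cal V}_g(\omega).
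\end{equation}
The operator $\Pi$ projects onto the tensor product, over $a\in{\cal X}$, of the symmetric subspaces of $(\mathbb{C}^{d^2})^{\otimes nP(a)}$. Its rank $r=\tr\,\overline{\omega}$ is thus at most $(n+1)^{|{\cal X}|(d^2-1)}$. Purifying each $W_B(a)$ and taking the tensor product gives a purification $\psi$ of $\rho$ with $\Pi\psi=\psi$. Hence $\rho\leq\omega$, and the channel with maximally mixed outputs shows that $\omega>0$. Finally, $\omega$ is a linear combination of the $V_h$ with $h\in S_P$, so it commutes with both $\rho$ and $\overline{\omega}$.

\noindent{\bf Step 2:} We bound the mean error of a random code. Draw $M\coloneqq JK$ independent uniform permutations $s_1,\ldots,s_M$, and split them into consecutive blocks ${\cal S}_1,\ldots,{\cal S}_J$. Define
\begin{equation}
\Lambda_m\coloneqq\frac{{\cal V}_{s_m}(\omega)}{\sum_{l=1}^M{\cal V}_{s_l}(\omega)},\qquad F\coloneqq\frac1M\sum_{m=1}^M{\cal V}_{s_m^{-1}}(I-\Lambda_m).
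\end{equation}
The $\Lambda_m$ form a POVM, and we let $Y_j$ be their sum over the $j$th block. Then $0\leq F\leq I$ and $P_{\rm err}\leq\tr[\rho F]$. Since $s_m^{-1}s_l$ is uniform for $l\neq m$, Eq.~\eqref{eq:division} gives
\begin{equation}
\overline{F}\coloneqq\mathbb{E}F\leq\frac1M\sum_{m=1}^M\mathbb{E}\,\frac{\sum_{l\neq m}{\cal V}_{s_m^{-1}s_l}(\omega)}{\omega}\leq M\omega^{-1}\overline{\omega}.
\end{equation}
As $0\leq\overline{F}\leq I$ and $t\mapsto t^\beta$ is operator monotone, we have $\overline{F}\leq\overline{F}^{\,\beta}\leq M^\beta\omega^{-\beta}\overline{\omega}^{\,\beta}$. Step~1 gives $\rho\,\omega^{-\beta}\leq\rho^{1-\beta}$. Therefore
\begin{align}
\tr[\rho\overline{F}]&\leq M^\beta\,\tr\bigl[\rho^{1-\beta}\overline{\omega}^{\,\beta}\bigr]
=\frac{M^\beta}{|{\cal T}_P|}\sum_{\bm{x}\in{\cal T}_P}\tr\bigl[W_B^{\otimes n}(\bm{x})^{1-\beta}\,\overline{\omega}^{\,\beta}\bigr]\nonumber\\
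&\leq M^\beta(n+1)^{|{\cal X}|}\,\tr\Bigl[\Bigl(\sum_aP(a)W_B(a)^{1-\beta}\Bigr)^{\otimes n}\overline{\omega}^{\,\beta}\Bigr]\nonumber\\
&\leq M^\beta(n+1)^{|{\cal X}|}\,r^\beta e^{-n\beta I_{1-\beta}(P,W_B)}.\label{eq:mean_error}
\end{align}
The equality uses the permutation invariance of $\overline{\omega}$. The second line uses the type bound $|{\cal T}_P|^{-1}\leq(n+1)^{|{\cal X}|}\prod_iP(x_i)$ for $\bm{x}\in{\cal T}_P$~\cite{Csiszar2011}. The last line is H\"older's inequality with Eq.~\eqref{eq:sibson}.

\noindent{\bf Step 3:} We select one code for all channels. The random operator $Q\coloneqq\Pi(F\otimes I)\Pi$ is positive and does not depend on the channel, and $\tr[\rho F]=\langle\psi,Q\psi\rangle$. Every realization of $Q$ has positive probability, so its support lies in that of $\overline{Q}\coloneqq\mathbb{E}Q$. Taking inverses on this support, put $\tau\coloneqq\tr[\overline{Q}^{\,-1/2}Q\,\overline{Q}^{\,-1/2}]$. Then $Q\leq\tau\overline{Q}$ and $\mathbb{E}\tau=\mathrm{rank}\,\overline{Q}\leq r$. Thus $\tau\leq2r$ with probability at least $1/2$. On this event,
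\begin{equation}
P_{\rm err}\leq\tr[\rho F]\leq2r\,\tr[\rho\overline{F}]
\end{equation}
holds for all $W_B$ simultaneously. Together with Eq.~\eqref{eq:mean_error} and $M\leq e^{nR_B}$, this is Eq.~\eqref{eq:correctness}.

By Lemma~\ref{lem:random} and the choice of $K$, each block violates $\lambda_P({\cal S}_j)\leq e^{-nR_E/2}$ with probability at most $e^{-nR_B}/4$. Hence, with probability at least $3/4$, no block violates it, and Theorem~\ref{theo:resolvability}(i) gives Eq.~\eqref{eq:secrecy} for all $j$ and all $W_E$. Neither event refers to the channel, and both occur with probability at least $1/4$. Any realization in their intersection is the required code.
\end{proof}

\section{Discussion}
We have derived universal c-q channel resolvability from the single identity~\eqref{eq:duality}, used once for the mean of an observable and once for its second moment. The expander property enters only through the commutation of a Gram matrix with the transition matrix. That matrix is indexed by input strings, which explains why the output dimension plays no role in Theorem~\ref{theo:resolvability}.

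Two questions remain outside our argument. As in Ref.~\cite{MHH}, the expanders are found by random sampling, and we give no efficient encoder. Also, Ref.~\cite{CGLQ} determines the exact soft-covering exponent for i.i.d.\ random codebooks, but we have proved no converse to Eq.~\eqref{eq:exponent} for the best channel-independent codebook.

\begin{thebibliography}{99}
\bibitem{Hayashi2009} M.~Hayashi, Universal coding for classical-quantum channel, Commun. Math. Phys. \textbf{289}, 1087 (2009).
\bibitem{Devetak2005} I.~Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).
\bibitem{Cai2004} N.~Cai, A.~Winter, and R.~W. Yeung, Quantum privacy and quantum wiretap channels, Probl. Inf. Transm. \textbf{40}, 318 (2004).
\bibitem{Ahlswede2002} R.~Ahlswede and A.~Winter, Strong converse for identification via quantum channels, IEEE Trans. Inf. Theory \textbf{48}, 569 (2002).
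\bibitem{ChengGao} H.-C. Cheng and L.~Gao, Error exponent and strong converse for quantum soft covering, IEEE Trans. Inf. Theory \textbf{70}, 3499 (2024).
\bibitem{Datta2010} N.~Datta and M.-H. Hsieh, Universal coding for transmission of private information, J. Math. Phys. \textbf{51}, 122202 (2010).
\bibitem{MHH} T.~Matsuura, M.~Hayashi, and M.-H. Hsieh, Universal classical-quantum channel resolvability and private channel coding, arXiv:2510.02883 (2025).
\bibitem{Takahashi2026} K.~Takahashi and S.~Watanabe, Classical-quantum channel resolvability using matrix multiplicative weight update algorithm, arXiv:2601.12230 (2026).
\bibitem{Watanabe2026} K.~Watanabe, T.~Matsuura, and R.~Takagi, All you need is the universal correlation detector: A unified approach to universalize communication protocols over quantum channels, arXiv:2609.29954 (2026).
\bibitem{CGLQ} H.-C. Cheng, L.~Gao, S.-B. Li, and H.~Qiu, Exponential analysis for trace-distance errors in quantum information theory, arXiv:2611.34468 (2026).
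\bibitem{Regula2026} B.~Regula and M.~Tomamichel, Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification, arXiv:2603.04493 (2026).
\bibitem{Dupuis2023} F.~Dupuis, Privacy amplification and decoupling without smoothing, IEEE Trans. Inf. Theory \textbf{69}, 7784 (2023).
\bibitem{Harrow2008} A.~W. Harrow, Quantum expanders from any classical Cayley graph expander, Quantum Inf. Comput. \textbf{8}, 715 (2008).
\bibitem{MullerLennert2013} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, On quantum R\'enyi entropies: A new generalization and some properties, J. Math. Phys. \textbf{54}, 122203 (2013).
\bibitem{Wilde2014} M.~M. Wilde, A.~Winter, and D.~Yang, Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy, Commun. Math. Phys. \textbf{331}, 593 (2014).
\bibitem{Berta2018} M.~Berta, V.~B. Scholz, and M.~Tomamichel, R\'enyi divergences as weighted non-commutative vector-valued $L_p$-spaces, Ann. Henri Poincar\'e \textbf{19}, 1843 (2018).
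\bibitem{Jencova2018} A.~Jen\v{c}ov\'a, R\'enyi relative entropies and noncommutative $L_p$-spaces, Ann. Henri Poincar\'e \textbf{19}, 2513 (2018).
\bibitem{Lieb1976} E.~H. Lieb and W.~E. Thirring, Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities, in \emph{Studies in Mathematical Physics} (Princeton University Press, 1976), p.~269.
\bibitem{Simon2005} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd ed. (American Mathematical Society, 2005).
\bibitem{Alon1994} N.~Alon and Y.~Roichman, Random Cayley graphs and expanders, Random Struct. Algorithms \textbf{5}, 271 (1994).
\bibitem{Sabatini2022} L.~Sabatini, Random Schreier graphs and expanders, arXiv:2105.06378 (2021).
\bibitem{Landau2004} Z.~Landau and A.~Russell, Random Cayley graphs are expanders: A simple proof of the Alon-Roichman theorem, Electron. J. Combin. \textbf{11}, R62 (2004).
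\bibitem{Bhatia1997} R.~Bhatia, \emph{Matrix Analysis} (Springer, 1997).
\bibitem{Beigi2023} S.~Beigi and M.~Tomamichel, Lower bounds on error exponents via a new quantum decoder, arXiv:2310.09014 (2023).
\bibitem{Christandl2009} M.~Christandl, R.~K\"onig, and R.~Renner, Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. \textbf{102}, 020504 (2009).
\bibitem{Csiszar2011} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. (Cambridge University Press, 2011).
\end{thebibliography}
\end{document}
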